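# Winner-Take-All bottlenecks become symbolic a constant number of examples past the interpolation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutheil, Hitzginger and Legenstein proved that a bottleneck of winner-take-all (WTA) heads recovers $m$ latent factors with $q$ categories each, provided the network solves enough linear tasks on all $q^m$ combinations of categories. We determine how far this number of combinations can be reduced. There are two obstructions: recovery is not guaranteed if at most $m(q-1)+1$ combinations are observed, or if some category is observed fewer than twice. For uniformly random examples these are the only obstructions, up to an additive constant. There is an absolute constant $K$ such that, with probability tending to one, a sample of at least $m(q-1)+1+K$ examples that contains every category twice forces every perfectly fitting code to equal the latent factors on that sample, up to relabeling. The constant depends on neither $m$ nor $q$, and one generic task is enough. In particular, the sample complexity has a sharp threshold at $\max\{m(q-1),\,q\ln q\}$.

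## 1 Introduction

A symbolic representation describes exponentially many situations with a small vocabulary. Gutheil, Hitzginger and Legenstein [1] identified a mechanism that produces one. An arbitrary encoder feeds $m$ WTA heads of size $q$, and a linear readout predicts the logits of several tasks. If the task matrix has full column rank and the predictions are exact, each head must encode one latent factor and each neuron one category.

Their theorem assumes exact predictions on every combination of categories, and its proof relies on this throughout. A learner, however, sees only a tiny fraction of the combinations. It is then unclear whether a perfect fit says anything about the representation, because the encoder may assign to each example whichever code is convenient.

In this article, we locate the point at which this freedom disappears. The readout has $d=m(q-1)+1$ degrees of freedom per task. With $d$ distinct examples, a code chosen without looking at the data fits every task. We prove that with $d+O(1)$ random examples only the symbolic code remains, as long as every category has appeared twice. When $m$ is large and exceeds $(1+\varepsilon)\ln q$, this last condition holds automatically, and the entire transition takes a bounded number of examples.

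At these sample sizes, single neurons can mix several factors without violating any linear constraint. Such neurons are excluded by the competition within heads, which fixes the total activity of the bottleneck.

## 2 Related work

**Binary latent factors.** For $q=2$, our question concerns the sign vectors in the span of $p$ random vectors in $\{\pm1\}^N$. Odlyzko [2] showed that typically there are only the trivial ones if $p\le N-10N/\ln N$. Kahn, Komlós and Szemerédi [3] extended this to $p\le N-O(1)$, and Slawski, Hein and Lutsik [4] applied that result to binary matrix factorization. For recent work on the range $p\le N-1$, see Irmatov [5] and Xie [6]. We claim nothing new for $q=2$. For larger $q$ the entries are dependent and increasingly sparse, and the analogous statement about single vectors can be false (Section 4).

**Identifiability of sparse and categorical codes.** Spielman, Wang and Wright [7] proved uniqueness of a complete dictionary with $r$ atoms from $O(r\log r)$ samples with independent sparse coefficients. Our Lemma 1 follows their idea of identifying a code through the sparsest vectors in its span. Behr and Munk [8] gave deterministic identifiability conditions for mixtures of finite-alphabet sources. For $m=2$, our question is a relative of Whitney's 2-isomorphism theorem [9]. Vojnović and Wang [10] studied the full-rank threshold of random hypergraph designs. Full rank determines the weights when the code is known, whereas here the code is unknown. We know of no earlier sharp sample bound for WTA codes with $q\ge3$.

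**Random matrix methods.** We use the comparison argument of [3], in the form developed by Tao and Vu [11], which replaces some rows by auxiliary random vectors. The usual auxiliary vector vanishes with probability $e^{-O(m)}$, which limits the argument to that scale. A constant independent of $q$ requires the scale $q^{-\Omega(m)}$. We reach it by adapting each auxiliary vector to the span of the preceding ones (Lemma 4).

## 3 Problem formulation

**Latent features:** Let $m,q\ge2$, where $q$ is the number called $l_{\mathrm c}$ in [1]. The set $\mathcal Z\subset\{0,1\}^{mq}$ consists of all concatenations of $m$ one-hot blocks of length $q$. Blocks correspond to factors and coordinates to categories. We say that $z$ *contains* category $c$ if its $c$-th coordinate is $1$. The span of $\mathcal Z$ has dimension
$$d=m(q-1)+1 .$$

**Training examples:** The examples $z_1,\dots,z_N\in\mathcal Z$ form the rows of a matrix $C$. The *degree* $\deg c$ is the number of examples that contain $c$. In a *random sample*, the rows are independent and uniform on $\mathcal Z$.

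**WTA encoder:** As in [1], the encoder observes an injective function of $z$, has unrestricted capacity, and ends in $m$ heads of size $q$. A *code* is therefore any matrix $\hat C$ with $N$ rows from $\mathcal Z$ that has equal rows wherever $C$ does.

**Tasks and readout:** The targets are $\sigma(Wz)$ and the predictions are $\sigma(W_{\rm out}\hat z)$, with $\sigma$ the logistic function. If $W$ has full column rank, a code admits a perfectly fitting readout exactly when the column spaces satisfy
$$\operatorname{col}C\subseteq\operatorname{col}\hat C. \tag{1}$$
Almost surely, the same equivalence holds for a single task drawn from the task generator of [1] (Appendix A.1).

**Forcing samples:** A *structured permutation* permutes the blocks and the columns within each block. We call $C$ *forcing* if every code satisfying (1) is a structured permutation of $C$. Theorem 1 of [1] states that the list of all $q^m$ combinations is forcing.

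## 4 Theoretical Results

We begin with the lower bound, which holds however the examples are chosen.

**Theorem 1.** *Let $C$ have at least two distinct rows. If $C$ has at most $d$ distinct rows, or if some category has degree at most one, then $C$ is not forcing. Moreover, for each $N\le d$ there is one fixed code that satisfies (1) for every $C$ with $N$ distinct rows.*

Our main result is a converse for random samples. It places no restriction on the relative growth of $m$ and $q$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Along any sequence of parameters $(m,q,N)$ with $N\to\infty$ and $N\ge d+K$, a random sample satisfies*
$$P\big(\text{all degrees are at least two and } C \text{ is not forcing}\big)\to0 .$$

We write *whp* for "with probability tending to one".

**Corollary 1.** *Fix $\varepsilon>0$ and consider random samples with $N\to\infty$.*

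1. *If $m\to\infty$ and $m\ge(1+\varepsilon)\ln q$, then whp $C$ is not forcing for $N\le d$ and is forcing for $N\ge d+K$.*
2. *Let $N^*=\max\{m(q-1),q\ln q\}$. Whp $C$ is not forcing for $N\le(1-\varepsilon)N^*$ and is forcing for $N\ge(1+\varepsilon)N^*$.*
3. *If $m$ and $t\in\mathbb R$ are fixed and $N=\lfloor q(\ln q+\ln\ln q+t)\rfloor$, the probability that $C$ is forcing tends to $\exp(-me^{-t})$.*

To see the role of competition, replace the heads by $m(q-1)$ unconstrained binary neurons and give the readout a bias. On all of $\mathcal Z$, a dimension count shows that each neuron of a perfect code is linear in $z$. Being binary, it then depends on one factor only. Now let $q\to\infty$ and $N\le(2-\varepsilon)q^2\ln q$. By the coupon collector theorem, whp some category of the first factor never occurs together with some category of the second. The sum of their columns is binary and can replace either one. Mixed neurons thus survive up to order $q^2\ln q$ examples. For $m\approx\ln q$, this exceeds the WTA threshold by a factor of order $q$.

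The proof of Theorem 2 must therefore treat the neurons jointly. Every WTA code has exactly $mN$ ones, which lets us restrict attention to binary vectors in $\operatorname{col}C$ with few ones (Appendix A.3). Near the threshold there are only $q^{O(m)}$ candidates. For candidates that depend substantially on many factors, each example beyond the $d$-th reduces the probability of survival by a factor $q^{-\Omega(m)}$, apart from a negligible event (Appendix A.4). This explains the constant $K$. The remaining candidates are handled by expansion properties of the sample (Appendices A.5 and A.6).

## 5 Discussion

The $q^m$ combinations and $mq$ tasks in [1] can be replaced by one generic task and $m(q-1)+O(1)$ random examples, provided every category appears twice. By Theorem 1, only the additive constant can be improved.

The conclusion concerns the code on the training examples. With an unrestricted encoder, nothing can be said about other inputs. Above the threshold, however, fitting the task is equivalent to fitting the latent labels up to a structured permutation. Generalization of a restricted encoder thereby becomes an ordinary question of supervised learning.

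As in the theorem of [1], we assume an exact fit and heads that match the factors. We do not address noise or the difficulty of finding the fit. Our constant $K$ is very large and the result is asymptotic, so it makes no numerical prediction for small networks. We leave open whether $K=1$ is possible.

## A Technical appendices

### A.1 Derivations for Section 3

A vector $x\in\mathbb R^{mq}$ defines the *additive function* $z\mapsto x\cdot z$ on $\mathcal Z$. This function is identically $a$ exactly when $x$ is constant on each block and the $m$ constants sum to $a$. The additive functions therefore form a space of dimension $d$, and every code has rank at most $d$.

A perfect fit means $CW^\top=\hat CW_{\rm out}^\top$. Condition (1) always permits such a fit, and it is necessary if $W$ has full column rank.

If (1) fails, the additive functions whose values on the sample lie in $\operatorname{col}\hat C$ form a proper subspace. Up to repeated rows, there are finitely many pairs $(C,\hat C)$ for given $m,q$. A task whose logit has a density on the additive functions almost surely avoids all these subspaces. The tasks of [1] have such a density: the weight differences within blocks are log-ratios of independent Dirichlet vectors, and the bias is independent of them and has a density.

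### A.2 Proof of Theorem 1

Structured permutations preserve the *distance* between two rows, that is, the number of blocks in which they differ.

Suppose there are at most $d$ distinct rows, and assign linearly independent elements of $\mathcal Z$ to them. The columns of this code span all functions on the distinct rows, so (1) holds whatever $C$ is. This proves the last assertion. Any two distinct elements of $\mathcal Z$ are linearly independent and extend to a basis within $\mathcal Z$. The distance between the codes of two given distinct rows can thus be made either $1$ or $2$, so $C$ is not forcing.

Now suppose $\deg c\le1$. Choose distinct rows $z,z'$, where $z$ contains $c$ if any row does. Code $z$ by an arbitrary element of $\mathcal Z$ containing $c$, and code all other rows by themselves. Column $c$ of $\hat C$ is the indicator of the copies of $z$, and every column of $C-\hat C$ is a multiple of it. Hence (1) holds. The free choice in another block changes the distance to $z'$, so $C$ is not forcing. ∎

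### A.3 A counting criterion

Write $|v|$ for the number of ones in a binary vector $v$.

**Lemma 1.** *Let $C$ have rank $d$ and all degrees at most $\Delta$. Let $\Lambda$ be a set of at most $q-2$ categories. Suppose every nonzero binary $v\in\operatorname{col}C$ with $|v|\le\Delta$ can be written as $v=Cx$, where*

*(a) $x_c\in\{0,1\}$ for all $c\notin\Lambda$, and*

*(b) either $x$ is a standard basis vector, or $|v|>\deg c$ for all $c$ with $x_c\ne0$.*

*Then $C$ is forcing.*

*Proof.* Let $\hat C$ satisfy (1). Then $\hat C$ has rank $d$ and $\operatorname{col}\hat C=\operatorname{col}C$. Its kernel consists exactly of the vectors that are constant on each head, with constants summing to zero. In particular no column is zero, and any two heads together have rank $2q-1$.

Call a column $v$ of $\hat C$ *light* if $|v|\le\Delta$. For each light column fix a *lift* $x^v$ as in the hypothesis.

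Suppose all columns of head $j$ are light, and let $y^j$ be the sum of their lifts. Then $Cy^j=\mathbf 1$. Since $C$ has rank $d$, the vector $y^j$ is constant on blocks, with constants summing to one. Each block has a category outside $\Lambda$, so by (a) these constants are nonnegative integers. Thus $y^j$ is the indicator of one block $\pi(j)$.

By (a) again, all lifts of this head are supported on the union of block $\pi(j)$ and $\Lambda$. This union has at most $2q-2$ elements, so two such heads cannot have the same $\pi(j)$.

We claim that the lifts of all light columns are linearly independent. A relation among them gives a relation among the columns of $\hat C$. Its coefficients are therefore constant on each head, and vanish on heads that have a column which is not light. It is thus a relation among the $y^j$, which are indicators of distinct blocks. This proves the claim.

A nonzero term in the expansion of a nonzero maximal minor now gives an injection $\varphi$ from light columns to categories with $x^v_{\varphi(v)}\neq0$. Extend $\varphi$ to a bijection from all $mq$ columns to all categories. Then
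$$|v|\ge\deg\varphi(v)$$
for every column, with strict inequality unless $v$ is light and $x^v$ is a standard basis vector. Both sides sum to $mN$, so equality holds throughout. Hence head $j$ consists of the columns of block $\pi(j)$, and $\pi$ is a permutation. ∎

**Conventions for the remaining proofs.** Put $D=N/q$. It suffices to prove Theorem 2 along a further subsequence of any given subsequence. We may therefore assume that each of $m,q$ is constant or tends to infinity.

If $D<0.9\ln q$ along a subsequence, then $q\to\infty$ and whp some category is missing, so there is nothing to prove. Using also $N\ge m(q-1)$, we may assume
$$m\le2D,\qquad q\le e^{1.12D},\qquad D\to\infty. \tag{2}$$
Inequalities are asserted for sufficiently late terms of the sequence.

From now on a vector is *light* if it is binary with at most $10D$ ones. Whp all degrees are at most $10D$, because $mq(e/10)^{10D}\to0$.

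For $x\in\mathbb R^{mq}$, let $p_i$ be the fraction of entries in block $i$ that differ from a most frequent value in that block. The *spread* of $x$ is $\rho(x)=\sum_ip_i$. Subtracting these most frequent values gives
$$x\cdot z=x_0+x'\cdot z\quad\text{on }\mathcal Z, \tag{3}$$
where $x_0\in\mathbb R$ and $x'$ has $q\rho(x)$ nonzero entries.

### A.4 Light vectors have bounded spread

**Proposition 1.** *There is an absolute constant $K$ such that, if $N\ge d+K$, then whp every $x$ with $Cx$ light has $\rho(x)\le\beta$. Here $\beta$ is constant along the sequence.*

If $m$ is constant, take $\beta=m$. For the rest of this subsection let $m\to\infty$.

Write $Q(X)=\max_uP(X=u)$. We use the following form of Kesten's inequality [12]. There is an absolute constant $c_0$ such that independent, finitely supported real random variables satisfy
$$Q\Big(\sum_iX_i\Big)\le \frac{c_0\max_iQ(X_i)}{\big(\sum_i(1-Q(X_i))\big)^{1/2}}. \tag{4}$$
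It extends to real vector spaces by applying a linear functional that is injective on each support.

Set $\alpha=1/2000$ and $\tau=\alpha/40$. Fix a multiple $L$ of $8$ so large that $\gamma=4c_0/\sqrt L$ satisfies $(8\gamma)^{\tau/2}\le1/128$. Put
$$K=120L,\qquad g=\lfloor m/L\rfloor,\qquad k=\lfloor\tau mq\rfloor,\qquad M=\min\{N,2d\}.$$
Then $d+K\le M\le2mq$. In this subsection we use only the first $M$ examples.

**Frames.** A *frame* $F$ consists of disjoint sets $I_1,\dots,I_L$ of $g$ factors each, called *groups*, and a set $B$ of at most $4\tau mq$ categories. We require that each block either lies in $B$ or has fewer than $q/2$ elements in $B$.

A vector $z\in\mathcal Z$ is *free on* $I_\ell$ if at least $g/2$ of the categories it contains in that group lie outside $B$. It is *typical* for $F$ if it is free on at least $L/2$ groups.

**Lemma 2.** *Whp, for every frame, fewer than $\alpha q$ examples are atypical, and these examples are linearly independent.*

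*Proof.* We first show that whp any $t$ examples, $1\le t\le\lceil\alpha q\rceil$, together contain more than $0.9mt$ categories. This is clear for $t=1$. If $t\ge2$, then $u=t/q\le2\alpha=10^{-3}$.

Reveal the $mt$ categories of the examples one at a time. Each repeats an earlier one with conditional probability at most $u$. The probability of at least $r=\lceil mt/10\rceil$ repeats is at most
$$\binom{mt}{r}u^r\le(10eu)^r\le u^{mt/20}.$$
There are at most $(2em/u)^t$ sets of $t$ examples. The total failure probability is thus at most $\sum_{t\ge2}(2em\cdot1000^{1-m/20})^t\to0$.

In a minimal linearly dependent set of examples, every category that occurs does so at least twice. Hence any set of at most $\lceil\alpha q\rceil$ examples is linearly independent.

An atypical example contains at least $Lg/4\ge m/5$ categories from $B$. If $t=\lceil\alpha q\rceil$ examples were atypical, they would together contain at most $|B|+0.8mt\le0.9mt$ categories, a contradiction. ∎

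**Concentration of a subspace.** For a frame $F$ and an index $\ell$, draw $z,z'$ independently and uniformly among the vectors that are free on $I_\ell$. Let $Y_{F,\ell}$ equal $z-z'$ on the blocks of $I_\ell$ and zero elsewhere. If no vector is free on $I_\ell$, let $Y_{F,\ell}$ be a failure symbol, which belongs to no subspace.

For a subspace $U\subseteq\mathbb R^{mq}\times\mathbb R$, let $\theta(F,U)$ be the $(L/4)$-th largest of the numbers
$$\kappa_\ell=P\big((Y_{F,\ell},0)\in U\big),\qquad \ell=1,\dots,L.$$
Define $\theta(U)=\min_F\theta(F,U)$, and fix a minimizing frame $F_U$. The next two lemmas show that an auxiliary vector is much more likely to lie in $U$ than a typical example is.

**Lemma 3.** *If $\theta(U)\le1/2$, then for uniform $z\in\mathcal Z$ and any $a\in\mathbb R$,*
$$P\big(z\text{ is typical for }F_U\text{ and }(z,a)\in U\big)\le\gamma\,\theta(U).$$

*Proof.* Condition on the set of groups on which $z$ is free, and assume it has at least $L/2$ members. The restrictions of $z$ to the different groups and to the remaining factors are still independent. At least $L/4$ of the free groups have $\kappa_\ell\le\theta(U)$.

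For such a group, let $X_\ell$ be the image of $(z|_{I_\ell},0)$ in the quotient by $U$. Then $\sum_uP(X_\ell=u)^2=\kappa_\ell$. Arrange $L/4$ of these groups in pairs. By Cauchy–Schwarz, each pair has $Q(X_\ell+X_{\ell'})\le\theta(U)$.

By (4), the total of the $L/8$ pair sums has $Q\le c_0\theta(U)/\sqrt{L/16}=\gamma\theta(U)$. Adding the remaining independent terms does not increase $Q$. ∎

**Lemma 4.** *For each subspace $V\subseteq\mathbb R^{mq}$ of dimension at most $2\tau mq$ there is a random $Y_V$, whose law depends only on $V$, such that for every $U$,*
$$P\big((Y_V,0)\in U\text{ and }Y_V\notin V\big)\ge\theta(U)/4-q^{-g/4}.$$

*Proof.* Choose $\dim V$ coordinates that determine the elements of $V$. Add every block that contains at least $q/2$ of them. This at most doubles their number. The resulting set $B$, together with any fixed choice of groups, is a frame $F$.

Let $Y_V=Y_{F,\ell}$ with $\ell$ uniform. Then $P((Y_V,0)\in U)\ge\theta(F,U)/4\ge\theta(U)/4$.

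To bound $P(Y_V\in V)$, condition on $\ell$, on $z'$, and on the coordinates of $z$ in $B$. These coordinates determine whether $z$ is free. In at least $g/2$ blocks of $I_\ell$, the categories of $z$ therefore remain independent and uniform outside $B$. Each has at least $\lfloor q/2\rfloor+1\ge\sqrt q$ possible values.

Thus $Y_V$ is conditionally uniform on at least $q^{g/4}$ vectors that agree on $B$. At most one of them lies in $V$. ∎

*Proof of Proposition 1.* Let $\mathcal L\subseteq\{0,1\}^M$ be the set of restrictions of light vectors. If $M=N$, then $D\le2m$ and $|\mathcal L|\le q^{10D}(1+1/q)^N\le q^{23m}$. Otherwise $|\mathcal L|\le4^d=4^{M-d}$. In both cases
$$|\mathcal L|\le q^{23m}4^{M-d}.$$

For $b\in\mathcal L$, let $U_b=\operatorname{span}\{(z_s,b_s):s\le M\}$. We show that whp no $b\in\mathcal L$ satisfies
$$\dim U_b\le d\quad\text{and}\quad\theta(U_b)\le1/2. \tag{5}$$
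It suffices to bound the probability that (5) and the conclusion of Lemma 2 both hold. Put $\theta_0=8q^{-g/4}$.

*Case 1: $\theta(U_b)\le\theta_0$.* Extend the atypical examples for $F_{U_b}$ to a set $R$ of at most $d$ examples whose vectors $(z_s,b_s)$ form a basis of $U_b$.

For fixed $b$ and $R$, the examples in $R$ determine this subspace. Every other example must be typical for its frame, with $(z_s,b_s)$ in the subspace. By Lemma 3 this has conditional probability at most $\theta_0^{M-|R|}$.

For large $m$ we have $4M\theta_0\le64mq^{1-g/4}\le q^{-m/(5L)}$. Summing over $R$ and $b$ gives at most
$$|\mathcal L|\sum_{j\ge M-d}(M\theta_0)^j\le2q^{23m}(4M\theta_0)^{M-d}\le2q^{23m-Km/(5L)}=2q^{-m}.$$

*Case 2: $\theta_0<\theta(U_b)\le1/2$.* Fix $b$ and a set $A$ of fewer than $\alpha q$ indices. Using fresh randomness, generate $Y_1,\dots,Y_k$ successively by Lemma 4. At step $j$, take $V$ to be the span of the examples in $A$ and of $Y_1,\dots,Y_{j-1}$, ignoring failures. Its dimension is at most $\alpha q+k\le2\tau mq$. This process does not use the examples outside $A$.

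Consider the finitely many possible values $U$ of $U_b$ with $\dim U\le d$ and $\theta_0<\theta(U)\le1/2$. Let $E_U$ be the event that $U_b=U$, that $A$ is the set of atypical examples for $F_U$, and that these examples are linearly independent.

Given any sample in $E_U$, Lemma 4 shows that with probability at least $(\theta(U)/8)^k$, every $(Y_j,0)$ lies in $U$ and every $Y_j$ lies outside the preceding span. In that case the vectors $(Y_j,0)$ and $(z_s,b_s)$, $s\in A$, extend to a basis of $U$ by further examples. The set $R\supseteq A$ of examples used has size at most $d-k\le M-k$. All examples outside $R$ are typical for $F_U$ and have $(z_s,b_s)\in U$.

Let $G_{U,R}$ be the event that no failure occurs and that the $(Y_j,0)$ together with $(z_s,b_s)$, $s\in R$, span $U$. For $R\supseteq A$, this event is independent of the examples outside $R$. Lemma 3 gives
$$P(E_U)\Big(\frac{\theta(U)}8\Big)^k\le\sum_{R\supseteq A,\ |R|\le M-k}P(G_{U,R})\,\big(\gamma\theta(U)\big)^k .$$

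Cancel $\theta(U)^k$ and sum over $U$. For fixed $R$ the events $G_{U,R}$ are disjoint, so $\sum_UP(E_U)\le2^M(8\gamma)^k$. Summing over $A$ and $b$ gives at most
$$8^M(8\gamma)^k\le64^{mq}(8\gamma)^{\tau mq/2}\le2^{-mq}.$$
Hence whp no $b\in\mathcal L$ satisfies (5).

*Bounding the spread.* Let $Cx$ be light, and let $b$ consist of its first $M$ entries. Then $U_b\subseteq\{(v,x\cdot v):v\in\operatorname{span}\mathcal Z\}$. Thus $\dim U_b\le d$, and so $\theta(U_b)>1/2$.

Order the factors so that $p_1\ge\dots\ge p_m$. Take the frame with $B=\emptyset$ and $I_\ell=\{\ell,\ell+L,\dots,\ell+(g-1)L\}$. Every group satisfies
$$\sum_{i\in I_\ell}p_i\ge p_L+p_{2L}+\dots+p_{gL}\ge\rho(x)/L-1.$$

For some $\ell$ we have $P(x\cdot Y_{F,\ell}=0)>1/2$. The contribution of that group to $x\cdot z$ therefore has $Q>1/2$, and (4) gives $\sum_{i\in I_\ell}p_i\le4c_0^2$. Hence $\rho(x)\le L(4c_0^2+1)$. ∎

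### A.5 Light vectors when the number of categories grows

In this subsection $q\to\infty$. The first lemma uses a sample compression argument in the style of [13].

**Lemma 5.** *Fix $0<\eta<1/3$. Whp every $x$ with $Cx$ light defines the same additive function as a vector with at most $\eta q$ nonzero entries.*

*Proof.* Put $\delta=\eta/2$ and $f(z)=x\cdot z$. By Proposition 1 and (3), $f$ belongs to the space $\mathcal F_S$ spanned by the constant function and the coordinates in some set $S$ with $|S|\le\beta q$.

Let $T$ be the set of examples with $f=1$, so $|T|\le10D$. Choose a set $R$ of at most $\beta q+1$ examples outside $T$ such that any member of $\mathcal F_S$ vanishing on $R$ vanishes on all examples outside $T$. Let $Z\subseteq\mathcal Z$ be the common zero set of the members of $\mathcal F_S$ that vanish on $R$. Then $f$ vanishes on $Z$, and every example outside $T$ lies in $Z$.

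For fixed $(S,R,T)$, the set $Z$ is determined by the examples in $R$. The probability that $Z$ has density below $1-\delta$ and contains all examples outside $T$ is at most $(1-\delta)^{N-|R|-|T|}$.

Since $q=o(N)$, $D=o(N)$ and $mq\le2N$, there are only $e^{o(N)}$ triples, and $|R|+|T|=o(N)$. So whp every such $f$ satisfies $P(f(z)=0)\ge1-\delta$ for uniform $z$.

Use the representation (3). Every partial sum over blocks has $Q\ge1-\delta$, and in particular $p_i\le\delta$. If $\rho(x)>2\delta$, choose a set $I$ of blocks with $p=\sum_{i\in I}p_i\in(2\delta,3\delta]$. Their contribution to $x'\cdot z$ is zero with probability at least $1-p>1/2$. It has exactly one nonzero term with probability at least $p(1-p)>\delta$. This contradicts $Q\ge1-\delta$.

Hence $\rho(x)\le2\delta=\eta$. Finally, $f=x_0$ with probability at least $1-2\delta$, which forces $x_0=0$. ∎

Call a category *rare* if its degree is at most $D/100$. Put $\xi=10^{-6}$ and $\eta=e^{-8/\xi}$.

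**Lemma 6.** *Whp the following hold.*

*(i) At most $q-2$ categories are rare.*

*(ii) No example contains two rare categories. For each category $c$, at most one example contains both $c$ and a rare category other than $c$.*

*(iii) For every set $S$ of at most $\eta q$ categories, there are at most $\xi D|S|$ pairs $(s,c)$ such that $z_s$ contains $c\in S$ and another member of $S$.*

*Proof.* A binomial variable with mean $\mu$ is at most $a\le\mu$ with probability at most $e^{-\mu}(e\mu/a)^a$. Condition on any two examples. Taking $\mu\sim D$ and $a=D/100$, a given category is rare with probability at most $e^{-0.9D}$. For two given categories, count the examples containing either one and take $\mu\sim2D$, $a=D/50$. Both are rare with probability at most $e^{-1.8D}$.

The expected number of rare categories is at most $mqe^{-0.9D}=o(q)$, which gives (i).

A violation of (ii) consists of one example with two rare categories, or two examples that share a category and contain distinct rare categories, or two examples that share two categories of which one is rare. The expected number of violations is at most
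$$Nm^2e^{-1.8D}+N^2\frac{m^3}{q}e^{-1.8D}+N^2\frac{m^2}{q^2}e^{-0.9D},$$
which tends to zero by (2).

For (iii), let $u=|S|/q\in(0,\eta]$, and let $X$ count the members of $S$ in one example. It is a sum of independent Bernoulli variables with total mean $u$, so $P(X=j)\le u^j/j!$. For $X^*=X\mathbf 1_{X\ge2}$,
$$E\,u^{-X^*/2}\le1+\sum_{j\ge2}u^{j/2}/j!\le e^u.$$
By Markov's inequality, $S$ violates (iii) with probability at most
$$(eu^{\xi/2})^{D|S|}\le(e^{-1}u^{\xi/4})^{D|S|}.$$
There are at most $(em/u)^{|S|}$ sets of this size. Once $\xi D\ge4$, the total failure probability is at most $\sum_{j\ge1}(eme^{-D})^j\to0$. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Assume that all degrees are at least two and that the whp events above hold. We verify the hypotheses of Lemma 1 with $\Delta=10D$.

*Constant $q$.* If $Cx$ is light, then $x\cdot z$ depends on at most $\beta q$ factors by Proposition 1. Whp the sample contains every pattern on every set of at most $\beta q$ factors. Indeed, the number of patterns is polynomial in $m\le N$, and each is missed with probability $e^{-\Omega(N)}$.

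Thus $x\cdot z$ takes the same set of values on $\mathcal Z$ as on the sample. Applied to $Cx=0$, this shows that $C$ has rank $d$.

An additive function with two nonconstant blocks takes at least three values. So every nonzero light vector in $\operatorname{col}C$ is a sum of distinct columns from one block. Conditions (a) and (b) hold with $\Lambda=\emptyset$.

*Growing $q$.* Let $\Lambda$ be the set of rare categories, and let $v=Cx$ be light. By Lemma 5 we may assume that the support $S$ of $x$ has size at most $\eta q$. Suppose $S\neq\emptyset$.

Call an example *private* for $c\in S$ if it contains $c$ and no other member of $S$. At such an example $v$ equals $x_c\neq0$, so both equal $1$.

Let $H=S\setminus\Lambda$. By Lemma 6(ii), and (iii) applied to $H$, the members of $H$ have in total at least
$$|H|\,(D/100-\xi D-1)\ge|H|\,D/200$$
private examples. Since $|v|\le10D$, we get $|H|\le2000$. By the same two properties, each $c\in H$ has at least
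$$\deg c-2000\,\xi D-1\ge\deg c-D/400>0$$
private examples. This proves (a).

If $|H|\ge2$, then for distinct $c,c'\in H$,
$$|v|\ge\deg c+\deg c'-D/200>\deg c .$$
Rare categories have smaller degree still, so (b) holds.

If $|H|\le1$, then by Lemma 6(ii) each $c\in S$ shares at most one example with the rest of $S$. As $\deg c\ge2$, it has a private example. Hence $x$ is the indicator of $S$ and $|v|=\sum_{c\in S}\deg c$, which again gives (b).

In both cases $v\ne0$. Therefore $Cx=0$ only if $x$ defines the zero function, and $C$ has rank $d$. Lemma 1 shows that $C$ is forcing. ∎

*Proof of Corollary 1.* Whp the sample has two distinct rows. The negative statements follow from Theorem 1, together with the fact that whp a category is missing when $N\le(1-\varepsilon)q\ln q$.

In the positive statements of parts 1 and 2, we eventually have $N\ge d+K$, $m\le2D$ and $D\ge(1+\varepsilon/2)\ln q$, and $D\to\infty$. The expected number of categories of degree at most one is at most $mq(1+D)e^{1-D}\to0$, so Theorem 2 applies.

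In part 3, the probability that all categories of one factor appear twice tends to $\exp(-e^{-t})$ by the theorem of Erdős and Rényi [14]. The $m$ factors are independent. By Theorems 1 and 2, the probability that $C$ is forcing differs by $o(1)$ from the probability that this happens for all of them. ∎
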